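# Learning to Control Stable Linear Systems Without Resets or a Stability Margin

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral filtering predicts a symmetric linear dynamical system with no dependence on its stability margin or hidden dimension. We determine how much of this survives when the learner must act. An unknown system of bounded gain starts at rest and runs once, for $T$ steps. Its outputs are observed in Gaussian noise, there is no process noise, and the Lipschitz costs are announced in advance. Regret is measured against the best input sequence for the true system.

For convex costs and any fixed hidden dimension $d$, the minimax regret over all stable systems is $T^{1-1/(4d+3)}$ up to logarithmic factors, with no assumption on the margin. The algorithm enumerates $T^{O(d^2)}$ models. For symmetric systems with one input, one output and bounded total modal gain, we find the minimax regret up to absolute constants for every $d$. With no bound on $d$ it is $\Theta(T\log\log T/\log T)$, even for non-convex costs. Without symmetry, either non-convex costs or $d\ge\log T$ forces linear regret.

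## BACKGROUND

### Field

This paper concerns learning to control a linear dynamical system (LDS) from a single trajectory, when the memory of the system may be as long as the trajectory. Heat conduction through a thick wall is an example.

### Background of the Problem

Hazan, Singh and Zhang [1, 2] showed that long memory does not obstruct prediction. Their wave filters compete with symmetric systems at a cost independent of the hidden dimension and of the *stability margin*, which is one minus the spectral radius. Later work treats asymmetric systems and Kalman filters under various conditions [3, 4, 5].

The corresponding guarantee for control was obtained by Arora et al. [6], the closest earlier work. They learn a symmetric system from repeated training rollouts and then plan by convex programming.

Without such rollouts, the regret bounds we know of depend on the margin or on an equivalent decay constant [7, 8, 9]. This is also true of controllers built from spectral filters [10, 11]. Many of these results allow disturbances or unannounced costs, which we do not. However, they give no sublinear bound when the margin is of order $1/T$. Against general environments with unbounded memory, sublinear policy regret is impossible [12].

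Two obstacles separate control from prediction. A controller must act before the consequences of its actions have had time to appear. In addition, a slow resonance at an unknown frequency can go undetected for the entire run, so identifying the system first is not an option.

Our proofs use several existing ideas:

- Turán's growth bound for exponential sums [13] and the two-constants argument of potential theory;
- the halving algorithm [14];
- error estimates weighted by a dual solution [15];
- time reversal as a way to apply the adjoint of a system [16];
- two-point lower bounds by moment matching, as in [17].

## SUMMARY

The first result is that a stability margin is not needed for sublinear regret. The learner plans with a provisional model, and convex duality supplies two signals on which that model must be accurate. The learner folds these signals into short random probes and plays them. Each round either certifies the plan or discards a constant fraction of the remaining models.

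The second result is that symmetry also removes the need for a dimension bound and for convexity. Matching lower bounds complete the following table, for the model defined below.

| Systems | Costs | Minimax regret |
|---|---|---|
| all stable, $d$ fixed | convex | $T^{1-1/(4d+3)}$, up to $\log^3T$ |
| symmetric, $d$ fixed | convex or general | $\Theta(T^{1-1/(4d+3)})$ |
| symmetric, $d$ unrestricted | convex or general | $\Theta(T\log\log T/\log T)$ |
| all stable, $d\ge\log T$ | convex | $\Theta(T)$ |
| all stable, $d\ge2$ | general | $\Theta(T)$ |

## DETAILED DESCRIPTION

### Definitions

Time runs over $t=0,\dots,T-1$, and $T$ exceeds an absolute constant. Logarithms are natural.

**Definition 1.** An *LDS* of hidden dimension $d$ maps inputs $x_t\in\mathbb R$ to outputs $y_t\in\mathbb R$ by
$$h_0=0,\qquad h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t .$$
Thus $y=g*x$, where $g_0=D$ and $g_u=CA^{u-1}B$ for $u\ge1$. We say that $g$ has *order* $d$ if it arises in this way with all eigenvalues of $A$ in the closed unit disc.

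**Definition 2.** The class $\mathcal G_d$ consists of all $g$ of order $d$ with $\sum_u|g_u|\le1$. The *symmetric* class $\mathcal S_d\subset\mathcal G_d$ consists of those of the form
$$g_u=\sum_{l=1}^d\beta_l(1-\alpha_l)\alpha_l^{u-1}\quad(u\ge1),\qquad \alpha_l\in[0,1],\qquad |g_0|+\sum_l|\beta_l|\le1 .$$
We write $\mathcal S_\infty=\bigcup_d\mathcal S_d$.

The members of $\mathcal S_d$ have $0\preceq A\preceq I$, and $\beta_l$ is the static gain of mode $l$. Up to sign, the sequences $(1-\alpha)\alpha^{u-1}$ are the vectors $\mu(\alpha)$ of [1, 2]. Neither class imposes a margin.

**Definition 3.** The learner is given costs $\ell_0,\dots,\ell_{T-1}$ satisfying
$$|\ell_t(x,y)-\ell_t(x',y')|\le|x-x'|+|y-y'|.$$
At time $t$ it chooses $x_t\in[-1,1]$ and observes $\tilde y_t=y_t+\xi_t$, where the $\xi_t$ are independent standard Gaussians. With $J_g(x)=\sum_t\ell_t(x_t,(g*x)_t)$, its *regret* is
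$$\mathbb E\,J_g(x)-\min_{x'\in[-1,1]^T}J_g(x').$$

The dynamics are deterministic, so this benchmark is optimal among all policies that know $g$. Since $|J_g(x)-J_g(x')|\le2\|x-x'\|_1$, overwriting $N$ inputs of a plan costs at most $4N$. In particular, the regret never exceeds $4T$.

Announcing the costs is necessary. Take the known system $g_u=e^{-u/T}/T$ for $u\ge1$. Let the cost be zero until time $T/2$ and $\pm y$ afterwards, with one hidden sign. Then every learner has regret $\Omega(T)$.

From here on, $C$, $c$ and the constants in $O(\cdot)$ are absolute.

### Description

### 1. General systems

Put $r=e^{-1/T}$ and identify a sequence $v$ with its series $v(z)=\sum_tv_tz^t$. For a function $\psi$ on the circle $|z|=r$, let $\|\psi\|_r^2$ be the mean of $|\psi|^2$. Thus $\|v\|_r^2=\sum_tr^{2t}v_t^2$.

When $\psi(\bar z)=\overline{\psi(z)}$, let $M_\psi$ be the real $T\times T$ Toeplitz matrix whose $(t,t')$ entry is the mean of $\psi(z)z^{t'-t}$. Then $M_gx=g*x$ on $[0,T)$. Bessel's inequality gives
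$$\|M_\psi v\|_2\le e\,\|\psi v\|_r\qquad(v\in\mathbb R^T).\tag{1}$$

**Candidates.** Every $g\in\mathcal G_d$ can be written as $P(z)/\prod_{i\le d}(1-\lambda_iz)$, where $|\lambda_i|\le1$ and $\deg P\le d$. The coefficients of $P$ have absolute sum at most $2^d$. On $|z|=r$ the denominator has modulus at least $(2T)^{-d}$.

Round the coefficients of $P$, and the real and imaginary parts of the $\lambda_i$, toward zero to multiples of $T^{-Cd}$. This preserves conjugate pairs and changes $g$ by at most $1/(3T)$ on the circle. Hence there is a set $\mathcal N$ of $T^{O(d^2)}$ systems of order $d$ with the following property, by (1). For each $g\in\mathcal G_d$, some $f^\circ\in\mathcal N$ satisfies
$$\sum_{t<T}((f^\circ-g)*x)_t^2\le1\qquad\text{for all }x\in[-1,1]^T.\tag{2}$$

Set
$$\Lambda=\log(48T|\mathcal N|),\qquad K=\Big\lfloor\tfrac14\big(T/(10\Lambda^2)\big)^{1/(4d+3)}\Big\rfloor,\qquad b=\lceil T/K\rceil .$$

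**Folds.** Cut $v\in[-1,1]^T$, padded with zeros, into $K$ consecutive pieces $v^{(i)}\in\mathbb R^b$. A *fold* of $v$ is
$$w=(2\Lambda K)^{-1/2}\sum_i\zeta_iv^{(i)},$$
where the $\zeta_i$ are independent random signs. If $\|w\|_\infty>1$, we replace $w$ by $0$.

**Medians.** The median of a list of complex numbers is taken separately in the real and imaginary parts. For lists of even length we average the two middle values, so the median commutes with conjugation.

> **Algorithm 1: Control by folded probes**
>
> 1. Set $V=\mathcal N$.
> 2. For $|z|=r$, let $\varphi(z)$ be the median of $f(z)$ over $f\in V$.
> 3. Compute a plan $\bar x$ and a dual vector $p$ for $M_\varphi$, as in Lemma 1.1. Let $p^{\rm rev}$ be $p$ reversed in time.
> 4. For each $v\in\{\bar x,p^{\rm rev}\}$, repeat $\lceil150\log T\rceil$ times: play a fresh fold of $v$, followed by $2db$ zeros.
> 5. Let $Q(f)=\sum((f*x)_t-\tilde y_t)^2$, summed over all steps so far. Delete from $V$ every $f$ with $Q(f)>\min_{\mathcal N}Q+10\Lambda$.
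> 6. If more than a quarter of $V$ was just deleted and $V$ is nonempty, return to step 2.
> 7. Play $\bar x_t$ at every remaining time $t$.

**Theorem 1 (Main).** *For convex costs and every $g\in\mathcal G_d$, Algorithm 1 has regret*
$$O\big(d^3\log^3T\cdot T^{1-1/(4d+3)}\big).$$

The proof rests on four lemmas. The first shows that a model has to be accurate on only two signals.

**Lemma 1.1 (Certificate).** *For convex costs there are $\bar x,p\in[-1,1]^T$, depending only on $\varphi$ and the costs, such that for every $g$,*
$$J_g(\bar x)-\min J_g\le e\sqrt T\,\big(\|(g-\varphi)\bar x\|_r+\|(g-\varphi)p^{\rm rev}\|_r\big).$$

*Proof.* Define
$$\Phi(a)=\min_{x\in[-1,1]^T}\sum_t\ell_t\big(x_t,(M_\varphi x)_t+a_t\big).$$
This function is convex and 1-Lipschitz for $\|\cdot\|_1$. Let $\bar x$ attain $\Phi(0)$ and let $p\in\partial\Phi(0)$, so that $\|p\|_\infty\le1$.

Put $E=M_{g-\varphi}$. Then $J_g(\bar x)\le\Phi(0)+\|E\bar x\|_1$, while every feasible $x$ has
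$$J_g(x)\ge\Phi(Ex)\ge\Phi(0)+\langle p,Ex\rangle\ge\Phi(0)-\|E^\top p\|_1 .$$
Since $E$ is Toeplitz, $E^\top p$ is the reversal of $Ep^{\rm rev}$. Now apply Cauchy–Schwarz and (1). ∎

The median $\varphi$ need not be the transfer function of any causal system, so the learner is improper. What we need is that it follows the majority on every signal.

**Lemma 1.2 (Median).** *If at least two thirds of the $f\in V$ satisfy $\|(f-g)v\|_r\le\varepsilon$, then $\|(\varphi-g)v\|_r\le\sqrt6\,\varepsilon$.*

*Proof.* Let $V_0$ be the set of these $f$, and fix $z$. At least half of $V$ satisfies $|\mathrm{Re}(f-g)|\ge|\mathrm{Re}(\varphi-g)|$ at $z$. So at least $|V|/6$ members of $V_0$ do. The same holds for imaginary parts. Therefore
$$|\varphi-g|^2\le\frac6{|V|}\sum_{f\in V_0}|f-g|^2 .$$
Multiply by $|v|^2$ and average over the circle. ∎

Next, an error over the whole horizon is visible in a short experiment. Let $\|\cdot\|_{\rm win}$ be the Euclidean norm on the times $[0,(2d+1)b)$.

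**Lemma 1.3 (Folding).** *Let $\Delta$ have order $2d$, let $w$ be a fold of $v$, and let $a$ be any fixed sequence. With probability at least $1/48$,*
$$\|a+\Delta*w\|_{\rm win}^2\ge\frac{\|\Delta v\|_r^2}{4\Lambda(4K)^{4d+1}} .$$

*Proof.* Consider first one piece $u=v^{(i)}$. From time $b$ on, $\Delta*u$ is a free response. Cut this part into blocks $F_0,F_1,\dots\in\mathbb R^b$. By Cayley–Hamilton applied to $A^b$, the blocks satisfy a recurrence of order $2d$ with roots in the closed unit disc. Lemma 4.1 below gives
$$\|F_j\|_2\le\|\Delta*u\|_{\rm win}\sum_{l<2d}2^l\binom jl .$$

Let $\tau=r^b$, so that $1-\tau\ge1/(2K)$. We have $\tau^j\binom jl\le(1-\tau)^{-l}$ and $\sum_j\tau^j\binom jl\le(1-\tau)^{-l-1}$. Hence the sequence $j\mapsto\tau^j\binom jl$ has Euclidean norm at most $(2K)^{l+1/2}$. Summing over $l$ and adding the first $b$ outputs gives
$$\|\Delta u\|_r\le2(4K)^{2d-1/2}\|\Delta*u\|_{\rm win}.$$
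The triangle inequality over the $K$ pieces, followed by Cauchy–Schwarz, yields
$$\|\Delta v\|_r^2\le(4K)^{4d+1}S,\qquad S=\frac1K\sum_i\|\Delta*v^{(i)}\|_{\rm win}^2 .$$

Before truncation of $w$, the variable $Y=\|\Delta*w\|_{\rm win}^2$ has mean $S/(2\Lambda)$ and satisfies $\mathbb EY^2\le3(\mathbb EY)^2$. By Paley–Zygmund, $Y\ge S/(4\Lambda)$ with probability at least $1/12$. By Hoeffding, truncation occurs with probability at most $2be^{-\Lambda}\le1/24$.

Finally, $w$ and $-w$ have the same law, and one of $a\pm\Delta*w$ has norm at least $\|\Delta*w\|_{\rm win}$. This costs a further factor of two. ∎

The sequence $a$ will be the effect of all earlier inputs. This is why no reset is needed.

**Lemma 1.4 (Elimination).** *With probability at least $1-1/T$, the candidate $f^\circ$ is never deleted, and every $f$ that survives step 5 has $\sum((f-g)*x)_t^2\le40\Lambda$ over the steps so far.*

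*Proof.* Write $e_t=((f-g)*x)_t$, which is determined before $\xi_t$ is drawn. Apply Ville's inequality to the martingales $\exp(\pm\frac12\sum e_t\xi_t-\frac18\sum e_t^2)$. Outside an event of probability $2|\mathcal N|e^{-\Lambda}\le1/T$, for all $f\in\mathcal N$ and at all times,
$$\tfrac12\sum e_t^2-4\Lambda\le Q(f)-Q(g)\le\tfrac32\sum e_t^2+4\Lambda .$$
By (2), the error sum of $f^\circ$ is at most $\Lambda$. Thus $Q(f^\circ)\le Q(g)+5.5\Lambda\le\min_{\mathcal N}Q+9.5\Lambda$. A survivor has $Q(f)\le Q(g)+15.5\Lambda$, and hence $\sum e_t^2\le39\Lambda$. ∎

*Proof of Theorem 1.* Each round but the last shrinks $V$ by a factor of $3/4$, so there are at most $4\Lambda=O(d^2\log T)$ rounds. Probing therefore lasts $O(d^3\log^2T\cdot T/K)$ steps. If $K=0$, or if this duration can exceed $T$, the claim follows from the trivial bound $4T$. Assume otherwise.

In a given round, call $f\in V$ *bad* if $\|(f-g)v\|_r>\sqrt T/K$ for some $v\in\{\bar x,p^{\rm rev}\}$. Apply Lemma 1.3 to $\Delta=f-g$, conditionally on the past. With probability at least $1/48$, each fold of this $v$ adds more than
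$$\frac{T}{4\Lambda K^2(4K)^{4d+1}}=\frac{4T}{\Lambda(4K)^{4d+3}}\ge40\Lambda$$
to the error sum of $f$.

Say that a bad $f$ *escapes* if no fold in the round does this. An escape has probability at most $T^{-3}$. By Markov's inequality and a union bound, with probability at least $1-12/T^2$ no round has more than $|V|/12$ escapes.

Assume this event and that of Lemma 1.4. Then every bad candidate either is deleted or escapes. In the last round, the bad candidates thus make up at most $\frac14+\frac1{12}=\frac13$ of the set used in step 2. Lemmas 1.1 and 1.2 give
$$J_g(\bar x)-\min J_g\le2e\sqrt6\,T/K .$$

Probing costs at most four times its duration, and the failure events contribute $O(1)$. Since $T/K=O(T^{1-1/(4d+3)}\log T)$, the theorem follows. ∎

### 2. Symmetric systems

For $1\le d\le\infty$, put
$$k=\min(d,\lfloor\log T\rfloor),\qquad\sigma=T^{-1/(4k+3)},\qquad\omega=\min\Big\{1,\ \frac{\log T}{k^2}+\frac{\log k}k\Big\}.$$
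Note that $\sigma\ge T^{-1/7}$ and $\omega\ge1/k$. Let $N=\lceil C_1\sigma\omega T\rceil$, where $C_1$ is a large absolute constant.

The step response of $g\in\mathcal S_d$ is
$$s(t)=\sum_{u\le t}g_u=g_0+\sum_l\beta_l(1-\alpha_l^t).$$
The last expression is analytic and bounded by 2 on $\mathrm{Re}\,t>0$. For real $t>0$ it satisfies $|s'(t)|\le1/(et)$. Neither fact involves $d$.

> **Algorithm 2: Control by extrapolation**
>
> 1. Play $1$ for $N$ steps. Then play $R=\lfloor N^{2/5}\rfloor$ blocks of length $H=\lfloor N^{3/5}\rfloor$. The input on block $j=0,\dots,R-1$ is a constant random sign $\zeta_j$.
> 2. For $t<H$, set $\tilde s(t)=\frac1R\sum_j\zeta_j\tilde y_{N+jH+t}$. For $H\le t<N$, let $\tilde s(t)$ be the average of $\tilde y_{t-R+1},\dots,\tilde y_t$.
> 3. Find $\hat g$ whose step response minimizes the discrepancy (3) to within 1. Search over $\mathcal S_d$ if $d\le\log T$, and over $\mathcal S_\infty$ otherwise.
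> 4. Follow a minimizer of $J_{\hat g}$ at all remaining times.

For $d\le\log T$, let $I_1,\dots,I_W$ be consecutive windows starting at time 1. Here $W=8d(2d+1)+2$, and each window has length $\lfloor(N-1)/W\rfloor$. The discrepancy is
$$\mathrm{Dis}(\hat s)=\max\Big\{T^{1/6}\max_{t<N}|\hat s(t)-\tilde s(t)|,\ \ \frac{\sqrt N}{d^2}\max_j\big|\mathrm{avg}_{I_j}(\hat s-\tilde y)\big|\Big\}.\tag{3}$$

For $d>\log T$ the second term is omitted, and the algorithm does not depend on $d$. Rounding the $\alpha_l$ to multiples of $T^{-2}$ then changes the discrepancy by less than 1. So step 3 becomes a linear program of polynomial size. For convex costs, step 4 is a convex program.

**Theorem 2 (Symmetric systems).** *For all Lipschitz costs and all $g\in\mathcal S_d$, Algorithm 2 has regret $O(\sigma\omega T)$. Conversely, there are convex costs for which every learner has regret $\Omega(\sigma\omega T)$ on some $g\in\mathcal S_d$.*

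*In particular, the minimax regret is $\Theta(T^{1-1/(4d+3)})$ for $d\le\sqrt{\log T}$, and $\Theta(T\log\log T/\log T)$ for $d\ge\log T$.*

Since $\mathcal S_d\subset\mathcal G_d$, the exponent in Theorem 1 is optimal for each fixed $d$.

*Proof of the upper bound.* We may assume $2N\le T$. The regret is at most
$$8N+2T\,\mathbb E\sum_{u<T}|\hat g_u-g_u| ,$$
so it suffices to show that the expectation is $O(\sigma\omega)$.

**Reduction to a deterministic statement.** For $t<H$, the error of $\tilde s(t)$ is an average of $R$ terms $\zeta_j(a_j+\xi)$, where $|a_j|\le1$ is the effect of earlier inputs. These terms are sub-Gaussian martingale differences. For $t\ge H$, the bias is $O(R/H)$ and the noise has variance $1/R$. Since $N\ge T^{6/7}/\log T$,
$$\mathbb E\max_{t<N}|\tilde s(t)-s(t)|=O(N^{-1/5}\sqrt{\log T})=O(T^{-1/6}).$$
Each of the $O(d^2)$ window averages has variance $O(d^2/N)$. Hence $\mathbb E\,\mathrm{Dis}(s)=O(1)$.

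Put $f=(\hat s-s)/(2\,\mathrm{Dis}(s)+1)$. Then:

- $|f|\le4$ on $\mathrm{Re}\,t>0$, and $|f'(t)|\le1/t$ for $t>0$.
- $|f(t)|\le T^{-1/6}$ at integers $t<N$. Consequently $|f(t)|\le T^{-1/6}+2/t$ for real $t\in[2,N]$.
- If $d\le\log T$, every window average of $f$ is at most $d^2/\sqrt N$ in absolute value.

It remains to deduce that
$$|f(0)|+\sum_{1\le u<T}|f(u)-f(u-1)|=O(\sigma\omega).\tag{4}$$

**Case $d\le\log T$.** On $(0,\infty)$, the derivative $f'$ is a sum of at most $2d$ real exponentials, so it changes sign fewer than $2d$ times. Call an interior window *clean* if $f$ is monotone across it and its two neighbors. On a clean window, $f$ lies between the averages on the neighbors.

Fewer than $6d$ interior windows are not clean. So among the $8d$ residue classes of their indices, one is entirely clean. This gives $2d+1$ equally spaced points of $[1,N)$, with spacing at least $cN/d$, at which $|f|\le d^2/\sqrt N$.

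For $\kappa\ge2d$ we have $\sum_{l\le2d}2^l\binom\kappa l\le(e\kappa/d)^{2d}$. Lemma 4.1 with $2d+1$ nodes therefore gives
$$|f(t)|\le d^2N^{-1/2}(Ct/N)^{2d}\qquad(t\ge N).$$

Let $a=48\omega T$, and use $T^{-1/2}=\sigma^{2d+3/2}$ and $\omega\ge1/d$. For $N\le t\le a$ and $C_1$ large,
$$|f(t)|\le d^{5/2}(48C/C_1)^{2d}\,\sigma\le\sigma e^{-2d}.$$

Suppose $a<T$. Then $\omega<1$, so $d\omega=(\log T)/d+\log d$. On $[a/2,a]$ we have $|f|\le\max(\sigma e^{-2d},3T^{-1/6})\le4e^{-d/6}$. Lemma 4.2 gives, for $a\le t\le T$,
$$|f(t)|\le4e^{-2d\omega}=4T^{-2/d}d^{-2}.$$

Since also $T^{-1/6}=O(\sigma/d^2)$, we have $|f|=O(\sigma/d^2)$ at every integer in $[0,T]$. There are at most $2d$ monotone pieces, so the left side of (4) is $O(\sigma/d)=O(\sigma\omega)$.

**Case $d>\log T$.** Here $\sigma\omega=\Theta(\log\log T/\log T)$. Lemma 4.2 with $a=N$ gives $|f|\le4T^{-N/(24T)}\le4\log^{-3}T$ on $[N,T]$, for $C_1$ large. So $|f|=O(\log^{-3}T)$ on $[T^{1/12},T]$. The terms of (4) with $u\le\lceil T^{1/12}\rceil$ total $O(T^{-1/12})$.

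For the remaining terms put $F(v)=f(e^v)$. Each function $\exp(-\lambda e^v)$ has a second derivative of $L^1$ norm at most $2/e$, so $\int|F''|\le2$. On any interval $[v,v']$,
$$\int|F'|\le|F(v')-F(v)|+(v'-v)\int|F''| .$$
Sum this over $\lceil\log^2T\rceil$ equal subintervals of $[\frac1{12}\log T,\log T]$. The variation of $F$ is then $O(1/\log T)$, which proves (4). ∎

### 3. Lower bounds

**Lemma 3.1 (Two systems).** *Suppose that $\sum_{u<N}|g_u^+-g_u^-|\le N^{-1/2}$, and that for all $x$,*
$$J_{g^\pm}(x)-\min J_{g^\pm}\ge c\sum_{i<N}(1\pm x_i).$$
*Then every learner has regret at least $cN/2$ on one of $g^\pm$.*

*Proof.* By the chain rule, the laws of the first $N$ steps are at Kullback–Leibler divergence at most $1/2$. By Pinsker, their total variation distance is at most $1/2$. The variable $X=\sum_{i<N}(1+x_i)$ lies in $[0,2N]$, so $\mathbb E_+X+\mathbb E_-(2N-X)\ge N$. ∎

*Proof of the lower bound in Theorem 2.* We use modes with quadratically spaced decay rates, as in the heat equation. Let $Z+p$ be Binomial$(2p,\frac12)$, and put $\Theta_p(u)=\mathbb E[(-1)^Ze^{-uZ^2}]$. Define $g_0^\pm=0$ and
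$$g_u^\pm=\frac{e^{-u/T}}{4T}\Big(\gamma+\mathbb E\big[e^{-\theta uZ^2/T}\,\mathbf 1\{(-1)^Z=\pm1\}\big]\Big)\qquad(u\ge1).$$
We use one of two parameter choices:

- (I) $\gamma=0$, $p=2k-1$ and $0<\theta\le1/p$;
- (II) $\gamma=1$, $p=2k-2$ and $\theta>0$.

In both, each system has at most $k$ modes, with positive gains of total at most $3/8$. Thus $g^\pm\in\mathcal S_d$.

Moreover, $c/T\le g_u^\pm\le1/(2T)$ for $1\le u\le T$. In (I), the lower bound follows from Jensen's inequality, because $\mathbb E[Z^2\mid\text{parity}]\le p$. The difference is
$$g_u^+-g_u^-=\frac{e^{-u/T}}{4T}\,\Theta_p(\theta u/T),$$
and $\Theta_p$ is nonnegative and increasing by Lemma 4.3.

**The costs.** Suppose that $\nu\in[2/T,1/2]$ satisfies
$$\Theta_p(\theta/2)\ge60\nu,\qquad T\nu^3\,\Theta_p(\theta\nu)^2\le1.\tag{5}$$
Let $N=\lfloor\nu T\rfloor$, and take the convex costs
$$\ell_t(x,y)=\mathbf 1\{t\ge N\}(1-x)+\mathbf 1\{t\ge3T/4\}\,|y-m_t|,\qquad m_t=\sum_{u\le t}g_u^- .$$
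The second part of (5) gives the first hypothesis of Lemma 3.1.

Under $g^-$, the all-ones input costs zero, and any $x$ costs at least
$$\sum_{t\ge3T/4}(g^-*(1-x))_t\ge c\sum_{i<N}(1-x_i).$$

Under $g^+$, dropping the absolute values gives an affine minorant of the cost. Its coefficient on $x_i$ is at least $c$ for $i<N$, and at most $0$ for $i\ge N$. Let $x^+$ equal $-1$ before time $N$ and $1$ afterwards. For $t\ge3T/4$, the lags in $[T/2,3T/4]$ give
$$(g^+*x^+)_t-m_t\ge\sum_{u\le t}(g_u^+-g_u^-)-\nu\ge\Theta_p(\theta/2)/60-\nu\ge0 .$$
So the minorant is exact at $x^+$, and the excess cost of $x$ is at least $c\sum_{i<N}(1+x_i)$.

Lemma 3.1 now gives regret $\Omega(\nu T)$. It remains to satisfy (5) with $\nu\ge c_1\sigma\omega$, for a small absolute constant $c_1$.

**Case $k^2\le(\log T)/42$.** Use (I) with $\nu=c_1\sigma$. Lemma 4.3 gives
$$\Theta_p(1/(2p))\ge e^{-3p}\ge e^{-6k}\ge\sigma\ge60\nu.$$
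So some $\theta\le1/p$ has $\Theta_p(\theta/2)=60\nu$. The same lemma gives $\Theta_p(\theta\nu)\le(4\nu)^p\,\Theta_p(\theta/2)$. Since $2p+5=4k+3$,
$$T\nu^3\,\Theta_p(\theta\nu)^2\le3600\cdot16^p\,c_1^{2p+5}\le1 .$$

**Case $k^2>(\log T)/42$.** Now $k\ge2$. Use (II) with
$$X=kT^{1/k},\qquad\theta=240/\log X,\qquad\nu=c_1\sigma(\log X)/k .$$
Then $c_1\sigma\omega\le\nu\le43c_1$. Lemma 4.3 gives $\Theta_p(\theta/2)\ge ck^{-1/2}X^{-1/8}$, whereas $\nu\le c_1k^{-1/2}X^{-1/7}\log X$. This proves the first part of (5) for small $c_1$.

For the second part, $\Theta_p(\theta\nu)\le(p\theta\nu)^p\le(480c_1\sigma)^p$. Also $T\sigma^{2p}=T^{7/(4k+3)}\le e^{84k}$. Since $p\ge k$, a small $c_1$ suffices. ∎

Outside the symmetric class, both the dimension bound and convexity are needed.

**Theorem 3.** *Every learner has regret $\Omega(T)$ on some system in each of these cases:*

*(a) the class $\mathcal G_d$ with $d=\lceil\log T\rceil$, and the cost $\ell_t(x,y)=y$;*

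*(b) the class $\mathcal G_2$, and the cost $\ell_t(x,y)=-|y|$.*

*Proof.* (a) Let $\alpha=1-4d/T$ and $g^\pm(z)=\pm\big(\frac{1-\alpha}{1-\alpha z}\big)^d$. Then $g^+$ is the law of a negative binomial variable $Y$ with mean at most $T/4$. For $N=\lfloor T/30\rfloor-d$,
$$\Pr(Y<N)\le\binom{N+d}d(1-\alpha)^d\le(4e/30)^d\le1/T .$$
The excess cost of $x$ is $\sum_i(1\pm x_i)\Pr(Y<T-i)$. For $i<N$ these probabilities are at least $1/2$, by Markov's inequality. Apply Lemma 3.1.

(b) Let $\kappa=1/50$ and draw $\vartheta$ uniformly from $[0,\pi]$. Take $g_0=0$ and $g_u=(\kappa/T)e^{-u/T}\cos\vartheta u$. By orthogonality of cosines, every fixed input has $\mathbb E_\vartheta\sum_{t<T}y_t^2\le\kappa^2$.

Compare the learner's run on $g$ with its run on the zero system, where its inputs are independent of $\vartheta$. By Pinsker, the total variation distance is at most $\kappa$ on average over $\vartheta$. The reward $\sum|y_t|$ lies in $[0,\kappa T]$, so its mean is at most $\kappa\sqrt T+\kappa^2T$.

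The input $x_t=\cos\vartheta t$ earns at least $\sum_ty_t\cos\vartheta t$. Since
$$\mathbb E_\vartheta[\cos\vartheta u\,\cos\vartheta(t-u)\,\cos\vartheta t]\ge\tfrac14,$$
this has mean at least $\kappa(T-1)/(8e)$. The gap is $\Omega(T)$. ∎

### 4. Properties of exponential sums

The first lemma is a form of Turán's bound [13].

**Lemma 4.1.** *Let vectors $F_0,F_1,\dots$ satisfy a linear recurrence with characteristic roots $\mu_1,\dots,\mu_q$ in the closed unit disc. Then for integers $\kappa\ge0$,*
$$\|F_\kappa\|\le\max_{j<q}\|F_j\|\sum_{l<q}2^l\binom\kappa l .$$
*If $F_\kappa=\sum_ja_j\mu_j^\kappa$ with all $\mu_j\in(0,1]$, the bound also holds for real $\kappa\ge q-1$.*

*Proof.* Let $\sum_{j<q}\pi_jz^j$ interpolate $z^\kappa$ at the roots, with multiplicity. Then $F_\kappa=\sum_j\pi_jF_j$. In Newton's form, the interpolant is
$$\sum_{l<q}\big([\mu_1,\dots,\mu_{l+1}]z^\kappa\big)\prod_{j\le l}(z-\mu_j).$$
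By the Hermite–Genocchi formula, the divided difference has modulus at most $\binom\kappa l$. The coefficients of the product have absolute sum at most $2^l$. ∎

**Lemma 4.2.** *Let $f$ be analytic with $|f|\le4$ on $\mathrm{Re}\,z>0$. Suppose that $|f|\le4\eta$ on $[a/2,a]$, where $0<\eta\le1$. Then $|f(t)|\le4\eta^{a/(4t)}$ for real $t\ge a$.*

*Proof.* Consider
$$U(z)=\frac2a\int_{a/2}^a\log\Big|\frac{z+w}{z-w}\Big|\,dw .$$
It is continuous on the closed half-plane and harmonic off the segment. It vanishes on the imaginary axis and at infinity. On the segment it is at most $1+\log8<4$.

The maximum principle on the slit half-plane gives $\log|f/4|\le\frac14U\log\eta$. Finally, $U(t)\ge a/t$ for $t\ge a$, because $\log\frac{t+w}{t-w}\ge2w/t$. ∎

**Lemma 4.3.** *Let $p\ge1$ and $U_p=\sum_{j\le p}E_j/j^2$, where the $E_j$ are independent standard exponentials. Then*
$$\Theta_p(u)=\Pr(Z=0)\Pr(U_p\le u),\qquad \Pr(Z=0)\ge\frac1{2\sqrt p}.$$
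*Moreover, for all $u>0$,*
$$p!\,u^pe^{-p^2u}\le\Pr(U_p\le u)\le p!\,u^p,\qquad\Pr(U_p\le u)\ge ce^{-15/u}.$$

*Proof.* The probability $\Pr(U_p\le u)$ is the integral of $(p!)^2\exp(-\sum_jj^2e_j)$ over a simplex of volume $u^p/p!$. This gives the two-sided bound.

Both sides of the identity are combinations of $e^{-j^2u}$ for $0\le j\le p$, with the same constant term. Both vanish to order $p$ at zero. For $\Theta_p$, this holds because $\mathbb E[(-1)^ZZ^i]$ is a finite difference of order $2p$, and so is zero for $i<2p$. The difference of the two sides is thus a combination of $p$ exponentials vanishing to order $p$, hence zero. The bound on $\Pr(Z=0)$ is the usual central binomial estimate.

For the last bound, monotonicity lets us assume $u\le1$. Put $q=\lceil4/u\rceil\le5/u$. By Markov's inequality, $\sum_{j>q}E_j/j^2\le u/2$ with probability at least $1/2$. Therefore
$$\Pr(U_p\le u)\ge\tfrac12\Pr(U_q\le u/2)\ge\tfrac12(2/e)^qe^{-5q/2}\ge\tfrac12e^{-15/u}.\qquad∎$$

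### 5. Several inputs and outputs

Let $x_t\in[-1,1]^n$ and $y_t\in\mathbb R^m$, with independent standard Gaussian noise on each output.

**Corollary 4.** *Suppose that every entry $g^{ij}$ of the impulse response lies in $\mathcal G_d$. Suppose that the costs are convex and 1-Lipschitz for $\|\cdot\|_1$. Then regret $\mathrm{poly}(n,m,d,\log T)\cdot T^{1-1/(4d+3)}$ is achievable.*

*Proof.* Use the candidates $\mathcal N^{m\times n}$, take medians entrywise, and multiply $\Lambda$ by $mn^2$. Lemma 1.4 holds with errors summed over outputs, since the error sum of $f^\circ$ is at most $mn^2\le\Lambda$.

The proof of Lemma 1.1 bounds the excess cost by
$$e\sqrt T\sum_{i,j}\big(\|(g-\varphi)^{ij}\,\bar x^j\|_r+\|(g-\varphi)^{ij}\,(p^i)^{\rm rev}\|_r\big).$$
In step 4, probe each input $j$ in turn with folds of $\bar x^j$ and of every $(p^i)^{\rm rev}$. Call $f$ bad if any of these $2mn$ norms, with $f$ in place of $\varphi$, exceeds $\sqrt T/K$.

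Lemmas 1.2 and 1.3 apply entry by entry, so the proof of Theorem 1 goes through. The number of rounds, their length, the cost per step and the final error each grow by a factor polynomial in $n$ and $m$. ∎

Two questions remain open. We do not know whether the rate of Theorem 1 can be attained in time polynomial in both $T$ and $d$. We have also not treated process noise, under which the natural benchmark is a feedback policy.

## REFERENCES

1. E. Hazan, K. Singh, C. Zhang. Dynamic learning system. US Patent 11,138,513, 2021.
2. E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
3. E. Hazan, H. Lee, K. Singh, C. Zhang, Y. Zhang. Spectral filtering for general linear dynamical systems. arXiv:1802.03981, 2018.
4. P. Rashidinejad, J. Jiao, S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899, 2020.
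5. A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.
6. S. Arora, E. Hazan, H. Lee, K. Singh, C. Zhang, Y. Zhang. Towards provable control for unknown linear dynamical systems. ICLR Workshop, 2018.
7. Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
8. M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT, 2020.
9. M. Mussi, A. M. Metelli, M. Restelli. Dynamical linear bandits. ICML, 2023.
10. A. Brahmbhatt, G. Buzaglo, S. Druchyna, E. Hazan. A new approach to controlling linear dynamical systems. Preprint, 2025.
11. Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
12. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
13. P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
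14. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.
15. R. Becker, R. Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica* 10, 2001.
16. B. Wahlberg, M. Barenthin Syberg, H. Hjalmarsson. Non-parametric methods for $L_2$-gain estimation using iterative experiments. *Automatica* 46, 2010.
17. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 2020.
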